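# On Testing Fair Representations with d + 2 Examples at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair representation is meant to be reused, but its fairness has to be tested on the tasks it is used for, and the standard test needs as much data per task as learning does. We consider tests that sample from each protected group, accept a completely fair representation, and reject if a downstream class of VC dimension $d$ contains an $\alpha$-unfair classifier. For every such class, under a mild measurability assumption, we construct a bounded statistic of only $d+2$ examples. Its mean is zero in the first case, at least $(\alpha/2)^{2d+2}$ in the second, and never negative.

This has two consequences, for both demographic parity and equalized odds. First, average fairness over a distribution of tasks can be certified from $d+2$ examples per task, however small $\alpha$ is, given $(2/\alpha)^{O(d)}$ tasks. For linear classifiers, $d+1$ examples per task do not suffice with any fixed number of tasks. Second, suppose the representation sorts individuals into $k$ known cells, each with its own classifier. For every fixed $\alpha\le 1/100$, the worst-case sample complexity of testing, over all classes of VC dimension $d$, is then $\Theta(d\,k^{(2d+2)/(2d+3)})$. Learning takes $\Theta(dk)$ examples.

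## 1 Introduction

Fair representations (Zemel et al. 2013) promise that the work of ensuring fairness can be done once and then shared among many tasks. No useful representation keeps this promise for all tasks (Lechner and Ben-David 2022), so it must be checked against data.

Lechner, Ben-David, and Urner (2026) asked what such a check costs. When the downstream classifiers form a class of VC dimension $d$, they detect unfairness $\alpha$ with $O(d/\alpha^2)$ examples per group, and they leave a gap to a lower bound that grows as $d^{2/3}$. Their upper bound is also the cost of learning. They conclude that testing a representation saves no data, and that every new task has to pay for its own fairness guarantee.

In this work we ask how little data can carry evidence of unfairness at all. Evidence that is weak, but points in the same direction under every distribution, can be added up across tasks or subpopulations. The standard VC arguments first approximate the offending classifier, so their sample size grows as $\alpha$ shrinks.

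We show that this growth is unnecessary. For every class of VC dimension $d$ and every $\alpha$, just $d+2$ examples distinguish complete fairness from $\alpha$-unfairness, with an advantage that depends only on $d$ and $\alpha$. For every $d\ge1$, the number $d+2$ is exactly optimal in the worst case over classes.

### 1.1 Outline

Section 2 defines the tests. They sample from each group separately, and they are required to accept only representations that are completely fair. Section 3 constructs the statistic, and shows that linear classifiers can hide maximal unfairness from $d+1$ examples.

Section 4 treats tasks drawn from a common distribution. With $d+2$ examples from each of $(2/\alpha)^{O(d)}$ tasks, we certify expected fairness on a new task from which no data has been seen. At this number of examples per task, $(1/\alpha)^{\Omega(d)}$ tasks are necessary in the worst case.

Section 5 treats a single task and a representation with $k$ known cells. For fixed small $\alpha$, we determine the worst-case sample complexity up to constants that depend on neither $d$ nor $k$. As $k$ grows, testing is polynomially cheaper than learning, whichever fixed VC class is used within the cells.

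### 1.2 Related Work

**Fairness.** The upper bound of Lechner, Ben-David, and Urner (2026) rests on uniform convergence, as in Kifer, Ben-David, and Gehrke (2004). Jovanovic et al. (2023) certify representations with finitely many values. Oneto et al. (2020) prove transfer guarantees for linear fair representations over random tasks.

For accuracy rather than fairness, Aliakbarpour et al. (2024) learn a shared $r$-dimensional linear representation from $r+2$ examples per task. That result concerns halfspaces and realizable tasks. Ours covers all VC classes, and group membership may be only faintly correlated with any classifier.

**Distribution testing.** Our problem is closeness testing against a class of distinguishers; see Bun, Desai, and Ferreira Pinto Jr. (2026) for the general framework. At constant distance, the known exponents include:

- $2/3$ for $k$ points (Chan et al. 2014);
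- $4/5$ for $k$ intervals (Diakonikolas, Kane, and Nikishkin 2015);
- $6/7$ for $k$ axis-aligned rectangles in a fixed dimension of at least two (Diakonikolas, Kane, and Liu 2024).

The last of these is the closest earlier work. It uses Ramsey theory to show that rectangles spanned by two random points capture some of the discrepancy. The interval and rectangle testers also handle unknown cells, which our tight bound does not, but they depend on the geometry of those two classes.

Summing a statistic over cells is familiar from conditional independence testing (Canonne et al. 2018). Our lower bound uses the heavy and light elements of Batu et al. (2013), in the form given by Diakonikolas and Kane (2016). Random changes of scale appear in the lower bounds of Diakonikolas, Kane, and Nikishkin (2017).

**Statistics of few examples.** For thresholds on the line, our statistic is essentially the Cramér–von Mises statistic, which has long been estimated from small tuples (Lehmann 1951). A natural way to generalize it is to reconstruct a classifier from a few sample points. This is sample compression (Floyd and Warmuth 1995), and the general schemes of Moran and Yehudayoff (2016) have size exponential in $d$.

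We avoid compression. We start from the polynomial identity in the algebraic proof of Sauer's lemma (Smolensky 1997; Gurvits 1997). The new step is to integrate this identity against a product of signed measures. We then duplicate one variable by Cauchy–Schwarz, a standard device (Babai, Nisan, and Szegedy 1992).

## 2 Setup

The feature space $\mathcal X$ is split into groups $\mathcal A$ and $\mathcal B$. A *task* is a distribution $P$ over $\mathcal X\times\{0,1\}$, and a *representation* is a map $\rho:\mathcal X\to\mathcal Z$. We write $P_G$ for the law of $\rho(x)$ given group $G$, and $P_{G,l}$ for its law given group $G$ and label $l$. All events that we condition on have positive probability.

Classifiers are measurable maps $\mathcal Z\to\{-1,1\}$. Downstream users are restricted to a class $\mathcal H$ of VC dimension at most $d$, where $d\geq1$.

**Fairness.** Unfairness with respect to demographic parity (DP) and equalized odds (EO) is measured by

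$$\mu_P^{\rm DP}(h)=\big|P_{\mathcal A}[h=1]-P_{\mathcal B}[h=1]\big|,\qquad 
\mu_P^{\rm EO}(h)=\tfrac12\sum_{l\in\{0,1\}}\big|P_{\mathcal A,l}[h=1]-P_{\mathcal B,l}[h=1]\big|.$$

For $F\in\{{\rm DP},{\rm EO}\}$, let $\mu_P^F(\mathcal H_\rho)$ be the supremum over $h\in\mathcal H$, and let $\mu_P^F(\rho)$ be the supremum over all classifiers. The representation is *completely fair* if $\mu_P^F(\rho)=0$. Note that $\mu_P^{\rm DP}(\rho)=d_{\rm TV}(P_{\mathcal A},P_{\mathcal B})$.

**Definition 1.** An *$\alpha$-test* of sample size $m$ receives $m$ independent examples from each group (for EO, from each group-label pair). It may be randomized. For every task, with probability at least $2/3$, it must answer

- Yes if $\mu_P^F(\rho)=0$, and
- No if $\mu_P^F(\mathcal H_\rho)\ge\alpha$.

This is the usual convention in closeness testing. Lechner, Ben-David, and Urner (2026) ask for Yes whenever $\mu_P^F(\mathcal H_\rho)=0$. The two requirements coincide if distributions that agree on the class are equal. By the Cramér–Wold theorem, this is so for the linear and cellwise linear classes below. Our lower bounds hold under either convention.

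**Marked examples.** A *marked example* is a random pair $(z,s)\in\mathcal Z\times[-1,1]$. Let $\pi$ be the law of $z$, and define the signed measure $\sigma$ by $\sigma(f)=\mathbb E[sf(z)]$. Its variation satisfies $|\sigma|\le\pi$. We write

$$\|\sigma\|=|\sigma|(\mathcal Z),\qquad \|\sigma\|_{\mathcal H}=\sup_{h\in\mathcal H}|\sigma(h)|.$$

To obtain a marked example from a task, draw a uniform sign $s$. Then draw $z$ from $P_{\mathcal A}$ if $s=1$ and from $P_{\mathcal B}$ otherwise. This gives $\sigma=(P_{\mathcal A}-P_{\mathcal B})/2$, and hence

$$\|\sigma\|_{\mathcal H}=\mu_P^{\rm DP}(\mathcal H_\rho),\qquad \|\sigma\|=\mu_P^{\rm DP}(\rho).\tag{1}$$

**Measurability.** For each sign pattern, we assume that the set of $(d+1)$-tuples on which $\mathcal H$ realizes it is measurable. This holds for countable domains, countable classes and semialgebraic classes. Quantities averaged over random tasks are also assumed to be measurable.

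## 3 Evidence of Unfairness from Few Examples

### 3.1 A Statistic on d + 2 Examples

No tuple $\mathbf z=(z_0,\dots,z_d)$ is shattered by $\mathcal H$, including tuples with repeated entries. Let $b(\mathbf z)\in\{-1,1\}^{d+1}$ be the lexicographically first pattern that no $h\in\mathcal H$ realizes on $\mathbf z$.

Let $\mathcal J$ be the family of non-empty subsets of $\{0,\dots,d\}$. For $J\in\mathcal J$, put $b_J(\mathbf z)=\prod_{i\in J}b_i(\mathbf z)$. For $w\in\mathcal Z^d$, define $g_{J,w}:\mathcal Z\to\{-1,1\}$ by $g_{J,w}(z)=b_J(\mathbf z)$, where $\mathbf z$ has $z$ at position $\min J$ and the entries of $w$, in order, at the other positions.

The functions $g_{J,w}$ need not belong to $\mathcal H$, or be close to any of its members. Nevertheless, they detect every signed measure that $\mathcal H$ detects.

**Lemma 1.** *For every finite signed measure $\sigma$ on $\mathcal Z$ and every $h\in\mathcal H$,*

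$$|\sigma(h)|^{d+1}\le\sum_{J\in\mathcal J}\int|\sigma(g_{J,w})|\;{\rm d}|\sigma|^{\otimes d}(w).$$

*Proof.* For every tuple $\mathbf z$ there is an $i$ with $h(z_i)=-b_i(\mathbf z)$. Therefore $\prod_{i=0}^d\big(h(z_i)+b_i(\mathbf z)\big)=0$. Expanding the product gives

$$\prod_{i=0}^d h(z_i)=-\sum_{J\in\mathcal J}b_J(\mathbf z)\prod_{i\notin J}h(z_i).$$

Integrate both sides against $\sigma^{\otimes(d+1)}$. The left side becomes $\sigma(h)^{d+1}$.

In the term indexed by $J$, integrate over $z_{\min J}$ first, and call the remaining variables $w$. The factor $\prod_{i\notin J}h(z_i)$ does not involve $z_{\min J}$, and it has absolute value one. So the inner integral has absolute value $|\sigma(g_{J,w})|$. The triangle inequality completes the proof. $\square$

The right side of the lemma does not depend on $h$. After squaring the integrand, we can estimate it without bias.

**Definition 2.** For marked examples $(z_1,s_1),\dots,(z_{d+2},s_{d+2})$, let $w=(z_1,\dots,z_d)$. The *missing-pattern statistic* is

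$$T=s_{d+1}s_{d+2}\cdot\frac1{|\mathcal J|}\sum_{J\in\mathcal J}g_{J,w}(z_{d+1})\,g_{J,w}(z_{d+2}).$$

**Theorem 2.** *Let $\mathcal H$ have VC dimension at most $d$. Then $|T|\le1$, and for i.i.d. marked examples from any distribution,*

$$\left(\frac{\|\sigma\|_{\mathcal H}}2\right)^{2d+2}\le\ \mathbb E\,T\ \le\ \|\sigma\|^2 .$$

*Proof.* The bound $|T|\le 1$ is immediate. The last two examples are independent of each other and of $w$, so

$$\mathbb E\,T=\frac1{|\mathcal J|}\sum_{J\in\mathcal J}\mathbb E_{w\sim\pi^{\otimes d}}\big[\sigma(g_{J,w})^2\big].$$

This is at most $\|\sigma\|^2$. For the lower bound, fix $h\in\mathcal H$. By Lemma 1, the inequality $|\sigma|\le\pi$, and Cauchy–Schwarz,

$$|\sigma(h)|^{d+1}\le\sum_{J\in\mathcal J}\mathbb E_w|\sigma(g_{J,w})|\le|\mathcal J|\sqrt{\mathbb E\,T}\le2^{d+1}\sqrt{\mathbb E\,T}.\qquad\square$$

**Sampling without conditioning.** The statistic reads only two of the marks. Suppose we have ordinary i.i.d. examples, and that group $\mathcal A$ has unknown probability $p$. An example with group sign $s$ can be given the mark $(s-\tilde s)/2$, where $\tilde s$ is the group sign of a fresh example. This yields $\sigma=p(1-p)(P_{\mathcal A}-P_{\mathcal B})$. So Theorem 2 also applies to $d+4$ ordinary examples, with DP unfairness weighted by $2p(1-p)$.

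Lemma 1 also gives a linear substitute for a compression scheme of size $d$. Each $g_{J,w}$ is described by $d$ points and $d+1$ bits.

**Corollary 3.** *Let $S\subseteq\mathcal Z$ be finite and non-empty, $h\in\mathcal H$ and $\epsilon>0$. Some linear combination of the functions $g_{J,w}$ with $w\in S^d$ is within $\epsilon$ of $h$ at every point of $S$, and has total absolute weight at most $2^{d+1}\epsilon^{-d}$.*

*Proof.* Let $\sigma$ be a signed measure on $S$, and let $M=\max_{J,w}|\sigma(g_{J,w})|$. Lemma 1 gives $|\sigma(h)|^{d+1}\le2^{d+1}\|\sigma\|^dM$. Whether or not $|\sigma(h)|\le\epsilon\|\sigma\|$, it follows that

$$\sigma(h)\le\epsilon\|\sigma\|+2^{d+1}\epsilon^{-d}M.$$

The right side is the support function of the compact convex set $[-\epsilon,\epsilon]^S+2^{d+1}\epsilon^{-d}\,{\rm conv}\{\pm g_{J,w}\}$. So this set contains $h|_S$. $\square$

### 3.2 Hiding Unfairness from d + 1 Examples

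Write a point of $\mathbb R^d$ as $(u,v)$, with $u\in\mathbb R^{d-1}$ and $v\in\mathbb R$. Let $\mathcal L_d$ consist of the linear classifiers $h_\theta$, for $\theta\in\mathbb R^d$, where $h_\theta(u,v)=1$ if and only if $v\ge\langle\theta,(u,1)\rangle$. This class has VC dimension $d$ (Wenocur and Dudley 1981).

For a random pair $(\nu_+,\nu_-)$ of distributions on $\mathbb R^d$, let $\bar\nu=(\nu_++\nu_-)/2$. For $s\in\{-1,1\}^n$, define

$$M_s=\mathbb E[\nu_{s_1}\otimes\dots\otimes\nu_{s_n}],\qquad \bar M_n=\mathbb E[\bar\nu^{\otimes n}]=2^{-n}\sum_{s}M_s .$$

In particular, $M_s\le2^n\bar M_n$.

**Lemma 4.** *For all $d\ge1$ and $\eta>0$ there is a random pair $(\nu_+,\nu_-)$ with the following properties.*

1. *For every outcome of the pair, some $h\in\mathcal L_d$ has $|\nu_+[h=1]-\nu_-[h=1]|=1$.*
2. *For all $n\le d+1$ and $s\in\{-1,1\}^n$, we have $d_{\rm TV}(M_s,\bar M_n)\le\eta$.*

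*Proof.* Fix a large $R$. Draw $\theta\sim N(0,e^{4R}I_d)$. Independently, let $\tau=\pm e^V$, with a uniform sign and with $V$ uniform on $[0,R]$. Let $\nu_\pm$ be the law of

$$\big(u,\ \langle\theta,(u,1)\rangle\pm\tau r\big),$$

where $u\sim N(0,I_{d-1})$ and $r$ is independent and uniform on $[1,2]$. The classifier $h_\theta$ gives the first property.

For the second property it suffices to take $n=d+1$, since the other cases are marginals. Fix $s$, and condition on $u_1,\dots,u_n$ and $r_1,\dots,r_n$. Let $U$ be the $n\times d$ matrix with rows $(u_i,1)$. It has rank $d$ almost surely. Let $\omega$ be a unit vector orthogonal to its range, chosen as a function of $U$. Write

$$(s_ir_i)_{i\le n}=U\theta_0+c\,\omega.$$

The $r_i$ have a joint density, so $c\ne0$ almost surely. The vector of last coordinates of the $n$ points is

$$U(\theta+\tau\theta_0)+c\tau\,\omega .$$

Given $\tau$, the Gaussians $\theta+\tau\theta_0$ and $\theta$ are at total variation distance at most $e^{-R}\|\theta_0\|_2$. The variables $c\tau$ and $\tau$ are at distance at most $|\ln|c||/R$. Hence the displayed vector is within

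$$\min\Big\{1,\ e^{-R}\|\theta_0\|_2+\frac{|\ln|c||}R\Big\}$$

of $U\theta+\tau\omega$ in total variation.

The law of $(\theta_0,c)$ does not depend on $R$. By dominated convergence, the expectation of this bound tends to zero as $R\to\infty$. The joint law of $(U,\,U\theta+\tau\omega)$ does not depend on $s$. So for large $R$, all the $M_s$ are within $\eta/2$ of one distribution, and so is their average $\bar M_n$. $\square$

Informally, the unknown hyperplane absorbs $d$ examples, and the unknown scale absorbs one more.

## 4 Certifying Fairness for Multiple Tasks

Let tasks be drawn independently from an unknown distribution $\mathcal T$. They need not share a marginal, a labeling rule or a most unfair classifier.

**Definition 3.** An *$(N,n,\alpha)$-audit* draws $N$ tasks and requests at most $n$ examples from each. It chooses the group of each example (for EO, also the label), possibly adaptively. For every $\mathcal T$, with probability at least $2/3$, it must answer

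- Yes if $\rho$ is completely fair for almost every task, and
- No if $\mathbb E_{P\sim\mathcal T}\,\mu_P^F(\mathcal H_\rho)\ge\alpha$.

Our audit draws $d+2$ marked examples from each task. For EO, it first picks one uniformly random label for the task, and draws all $d+2$ examples conditioned on that label. Let $\bar T_\rho$ be the average of $T$ over the $N$ tasks. The same raw examples can serve for many candidate representations.

**Theorem 5.** *Let $\mathcal H$ have VC dimension at most $d$, let $\mathcal R$ be a finite set of representations, and let $F\in\{{\rm DP},{\rm EO}\}$. Put $\xi=\sqrt{2\ln(2|\mathcal R|/\delta)/N}$. With probability at least $1-\delta$, every $\rho\in\mathcal R$ satisfies*

$$\mathbb E_{P\sim\mathcal T}\,\mu_P^F(\mathcal H_\rho)\le2\,(\bar T_\rho+\xi)^{1/(2d+2)}\qquad\text{and}\qquad\bar T_\rho\le4\,\mathbb E_{P\sim\mathcal T}\big[\mu_P^F(\rho)^2\big]+\xi .$$

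*In particular, for every $\alpha\in(0,1]$ there is an $(N,d+2,\alpha)$-audit with $N=O\big((2/\alpha)^{4d+4}\big)$.*

*Proof.* We first show that every fixed task satisfies

$$\big(\mu_P^F(\mathcal H_\rho)/2\big)^{2d+2}\le\mathbb E[T\mid P]\le4\mu_P^F(\rho)^2 .\tag2$$

For DP this follows from Theorem 2 and (1).

For EO, let $a_l=\sup_{h\in\mathcal H}|P_{\mathcal A,l}[h=1]-P_{\mathcal B,l}[h=1]|$. Then $\mu_P^{\rm EO}(\mathcal H_\rho)\le(a_0+a_1)/2$ and $d_{\rm TV}(P_{\mathcal A,l},P_{\mathcal B,l})\le2\mu_P^{\rm EO}(\rho)$. Applying Theorem 2 to each label and using convexity gives (2).

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\bar T_\rho-\mathbb E\bar T_\rho|\le\xi$ for all $\rho\in\mathcal R$. Averaging (2) over $P$ and applying Jensen's inequality gives both bounds.

For the audit, take $\mathcal R=\{\rho\}$, $\delta=1/3$ and $N\ge9(2/\alpha)^{4d+4}\ln6$. Answer Yes if and only if $\bar T_\rho\le\xi$. The second bound shows that a completely fair representation is accepted. Since $2\xi<(\alpha/2)^{2d+2}$, the first bound shows that an accepted representation has average unfairness below $\alpha$. $\square$

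The first inequality bounds the expected unfairness on a new task from $\mathcal T$, even if the user of that task picks the least fair classifier in $\mathcal H$. It remains valid when $\rho$ is selected from $\mathcal R$ after seeing the data.

For the lower bounds we take $\mathcal X=\mathcal Z\times\{\mathcal A,\mathcal B\}$, and let $\rho$ delete the group feature.

**Theorem 6.** *Let $\mathcal H=\mathcal L_d$ and $\alpha\in(0,1]$. For either fairness notion, every $(N,n,\alpha)$-audit satisfies*

$$N\cdot\mathbb P[{\rm Bin}(n,\alpha)\ge d+2]\ge1/3 .$$

*Thus no audit has $n\le d+1$, and an audit with $n=d+2$ needs at least $\alpha^{-(d+2)}/3$ tasks.*

*Proof.* For each task, draw an independent pair from Lemma 4. Let $\delta_0$ be the point mass at the origin. In the unfair case, set

$$P_{\mathcal A}=(1-\alpha)\delta_0+\alpha\nu_+,\qquad P_{\mathcal B}=(1-\alpha)\delta_0+\alpha\nu_-.$$

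Every such task has unfairness at least $\alpha$. In the fair case, both groups have law $(1-\alpha)\delta_0+\alpha\bar\nu$. Labels are independent fair coins, so DP and EO coincide.

We switch the tasks from fair to unfair one at a time, and bound the effect of each switch. Fix the audit's randomness and all randomness of the other tasks. For the task being switched, draw in advance the $n$ coins that decide which requests are answered from the random pair. Except with probability $q=\mathbb P[{\rm Bin}(n,\alpha)\ge d+2]$, the number $n'$ of these requests is at most $d+1$. Condition on coins for which this holds.

For $s\in\{-1,1\}^{n'}$, let $E_s$ be the set of answer sequences on which the audit chooses the groups $s$ for these requests. The sets $E_s$ partition the answer sequences. On $E_s$, the law of the answers agrees with $M_s$ in the unfair case and with $\bar M_{n'}$ in the fair case. So the two laws are within $2^{d+1}\eta$ in total variation.

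Each switch therefore changes the probability of Yes by at most $q+2^{d+1}\eta$. The total change must be at least $1/3$. Letting $\eta\to0$ gives $Nq\ge1/3$. $\square$

## 5 Testing a Representation for a Given Task

We now consider one task. Suppose that the representation reports one of $k$ cells, such as a clinic or a leaf of a fixed tree, together with further features. Thus $\mathcal Z=[k]\times\mathcal Z_0$. For a class $\mathcal H$ on $\mathcal Z_0$, let $\mathcal H^{(k)}$ consist of the classifiers

$$(j,z)\mapsto h_j(z),\qquad h_1,\dots,h_k\in\mathcal H.$$

The cell probabilities and the distributions within the cells are arbitrary and unknown. If $\mathcal H$ has VC dimension $d$, then $\mathcal H^{(k)}$ has VC dimension $dk$, and agnostic learning to excess error $\alpha$ takes $\Theta(dk/\alpha^2)$ examples. Throughout this section, put

$$t=d+2,\qquad\gamma=\frac{2d+2}{2d+3}.$$

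### 5.1 Testing Is Cheaper than Learning

Suppose $\mathcal Z$ is partitioned into countably many known cells. For a distribution of marked examples, let $p_j$ be the probability of cell $j$. Let $\sigma_j$ be the signed measure of the conditional distribution in that cell, and put $a_j=\|\sigma_j\|_{\mathcal H}$. Cells of probability zero are ignored.

**Lemma 7.** *There is an absolute constant $C_0$ such that, for every $\mathcal H$ of VC dimension at most $d$, every $k\ge 1$ and every $\alpha\in(0,1]$, some procedure uses at most*

$$C_0\,d\,(k/\alpha^2)^\gamma+(C_0/\alpha)^{4d+4}$$

*marked examples and has the following guarantee. With probability at least $5/6$, it answers Yes if $\sigma=0$, and No if some set of at most $k$ cells has $\sum_jp_ja_j\ge\alpha$.*

*Proof.* Draw ${\rm Poi}(m)$ marked examples. The cell counts $N_j\sim{\rm Poi}(mp_j)$ are independent. In cell $j$, form $B_j=\lfloor N_j/t\rfloor$ disjoint batches of $t$ examples. Let $S$ be the sum of $T$ over all batches in all cells. Answer No if and only if $S>5\sqrt m$.

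Let $\kappa_j$ be the mean of $T$ in cell $j$. By Theorem 2, $(a_j/2)^{2d+2}\le\kappa_j\le1$, and all $\kappa_j$ vanish if $\sigma=0$. Since $B_j$ is a 1-Lipschitz function of the integer $N_j$, we have ${\rm Var}\,B_j\le{\rm Var}\,N_j=mp_j$. Hence

$$\mathbb ES=\sum_j\kappa_j\,\mathbb EB_j,\qquad{\rm Var}\,S\le\sum_j\big(\mathbb EB_j+\kappa_j^2\,{\rm Var}\,B_j\big)\le2m .$$

By Chebyshev's inequality, the error probability is at most $2/25$, provided that $\mathbb ES\ge10\sqrt m$ in the No case. No cell makes a negative contribution to $\mathbb ES$, so we may restrict attention to the witnessing cells. Call such a cell *light* if $mp_j\le2t$, and *heavy* otherwise. At least one of the following cases holds.

*Case 1: the light cells have $\sum p_ja_j\ge\alpha/2$.* A light cell has

$$\mathbb EB_j\ge\mathbb P[N_j=t]\ge\Big(\frac{mp_j}{e^2t}\Big)^t.$$

Apply Hölder's inequality with weights $\frac1{2d+2}$, $\frac d{2d+2}$ and $\frac{d+1}{2d+2}$. Summing over the light cells,

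$$\Big(\sum p_ja_j\Big)^{2d+2}\le\Big(\sum p_j^{d+2}a_j^{2d+2}\Big)\Big(\sum p_j\Big)^dk^{d+1}.$$

Since $\sum p_j\le1$, it follows that

$$\mathbb ES\ge\Big(\frac m{e^2t}\Big)^{d+2}\Big(\frac{\alpha^2}{16k}\Big)^{d+1}.$$

This is at least $10\sqrt m$ once

$$m\ge e^2t\,(10e\sqrt t)^{2/(2d+3)}(16k/\alpha^2)^\gamma.$$

The right side is $O(d(k/\alpha^2)^\gamma)$, with an absolute constant.

*Case 2: the heavy cells have $\sum p_ja_j\ge\alpha/2$.* A heavy cell has $\mathbb EB_j\ge mp_j/t-1\ge mp_j/(2t)$. By Jensen's inequality and $\sum p_j\le1$,

$$\mathbb ES\ge\frac m{2t}\sum p_j(a_j/2)^{2d+2}\ge\frac m{2t}(\alpha/4)^{2d+2}.$$

This is at least $10\sqrt m$ once $m\ge400t^2(4/\alpha)^{4d+4}$.

Choose $m$ to meet both requirements, and give up if the Poisson sample size exceeds $20m$. By Markov's inequality this adds at most $1/20$ to the error, and $2/25+1/20<1/6$. $\square$

**Theorem 8.** *There is an absolute constant $C$ such that, for every $\mathcal H$ of VC dimension at most $d$, every $k\ge1$ and every $\alpha\in(0,1]$, the class $\mathcal H^{(k)}$ has $\alpha$-tests for DP and for EO of sample size at most*

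$$C\,d\,k^{(2d+2)/(2d+3)}/\alpha^4 .$$

*Proof.* By (1), the DP unfairness of $\mathcal H^{(k)}$ is at most $\sum_jp_ja_j$. So Lemma 7 gives an $\alpha$-test for DP.

For EO, run this test once for each label, and answer No if either run does. EO unfairness $\alpha$ forces a gap of at least $\alpha$ for one of the labels, and complete fairness gives $\sigma=0$ for both. The total error is at most $1/3$.

It remains to simplify the bound. If $k/\alpha^2\ge(C_0/\alpha)^{4d+6}$, then the second term in Lemma 7 is at most $(k/\alpha^2)^\gamma$, and the claim follows.

Otherwise $(k/\alpha^2)^{1-\gamma}\le(C_0/\alpha)^2$. In this case we use uniform convergence, which gives $\alpha$-tests of size $O(D/\alpha^2)$ for any class of VC dimension $D$ (Lechner, Ben-David, and Urner 2026, Theorem 23). With $D\le dk$, this is $O(d(k/\alpha^2)^\gamma/\alpha^2)$. $\square$

Lemma 7 depends on the number of witnessing cells, and not on the total number of cells. So the user can also be allowed some choice of partition.

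**Corollary 9.** *Fix $L$ countable partitions of $\mathcal Z$ and a class $\mathcal H$ on $\mathcal Z$ of VC dimension at most $d$. Allow every classifier that covers $\mathcal Z$ by at most $k$ disjoint cells taken from these partitions, and uses a member of $\mathcal H$ on each. This class has $\alpha$-tests for DP and for EO of sample size*

$$O\Big(\log(2L)\big[d\,(kL^2/\alpha^2)^\gamma+(2C_0L/\alpha)^{4d+4}\big]\Big).$$

*Proof.* If the DP unfairness is at least $\alpha$, then one of the partitions has at most $k$ cells with $\sum p_ja_j\ge\alpha/(2L)$. Apply Lemma 7 to every partition, using the same data. A majority vote over $O(\log(2L))$ independent repetitions makes each error at most $1/(6L)$. Answer No if any partition is rejected. For EO, do this for each label. $\square$

For example, this covers dyadic decision trees with $k$ leaves on $r$ features of $\ell$ bits each, with a member of $\mathcal H$ at every leaf. Here $L=(\ell+1)^r$.

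### 5.2 A Matching Lower Bound

**Theorem 10.** *There is an absolute constant $c>0$ such that, for all $d,k\ge1$ and $\alpha\le1/100$, every $\alpha$-test for $\mathcal L_d^{(k)}$, for DP or for EO, has sample size at least $c\,d\,k^{(2d+2)/(2d+3)}$.*

*Proof.* With labels that are independent fair coins, an EO test of size $m$ gives a DP test of size $2m$. So consider a DP test of size $m$, which must be at least one. Put $\lambda=100m/(tk)$. If $\lambda>1/40$ we are done, so assume $\lambda\le1/40$.

*Two random tasks.* Independently for each cell, draw a pair from Lemma 4. Independently again, make the cell *heavy* with probability $\lambda$, and *light* otherwise. Heavy cells have weight $t$ and light cells have weight $\lambda t$. Let $W$ be the total weight, so that $W\ge\lambda tk=100m$. In both groups, the probability of a cell is its weight divided by $W$.

In the fair task, both groups have conditional law $\bar\nu$ in every cell. The unfair task differs only in the light cells, where $\mathcal A$ has law $\nu_+$ and $\mathcal B$ has law $\nu_-$.

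With probability at least $0.95$, there are at most $20\lambda k\le k/2$ heavy cells, and then $W\le21\lambda tk$. In that case, the classifiers from Lemma 4 favor the same group in at least $k/4$ light cells. Use them in those cells, and send the intercept to infinity in all others. This shows that the unfairness is at least $(\lambda tk/4)/W\ge1/84>\alpha$.

*Poisson sampling.* Suppose that each cell reveals, for each group, a Poisson number of examples with mean equal to the cell's weight. Given the task, this amounts to ${\rm Poi}(W)$ independent examples per group. By Chebyshev's inequality, both groups have at least $m$ examples except with probability $0.03$. So we can run the test on this data, and the laws of the data in the two cases must be at total variation distance at least

$$\tfrac13-2(0.03)-0.05>0.2 .\tag3$$

*One cell.* The data of different cells are independent and identically distributed. We record one cell as a randomly ordered list of $n$ examples, with their group signs $s$. Given $n$, the signs are uniform. There are three relevant laws:

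| Law | Cell | Count $n$ | Points given $s$ |
|---|---|---|---|
| $K$ | heavy | ${\rm Poi}(2t)$ | $\bar M_n$ |
| $L_0$ | light, fair task | ${\rm Poi}(2\lambda t)$ | $\bar M_n$ |
| $L_1$ | light, unfair task | ${\rm Poi}(2\lambda t)$ | $M_s$ |

The law of a cell is $Q_i=(1-\lambda)L_i+\lambda K$, with $i=0$ for the fair task and $i=1$ for the unfair one. We bound the squared Hellinger distance $\Delta=\int(\sqrt{{\rm d}Q_0}-\sqrt{{\rm d}Q_1})^2$.

Lists with $n\le d+1$ contribute at most $2\eta$. This follows from Lemma 4 and the inequality $(\sqrt x-\sqrt y)^2\le|x-y|$.

On lists of length $n\ge t$, we have ${\rm d}L_0/{\rm d}K=e^{2t(1-\lambda)}\lambda^n$ and $L_1\le2^nL_0$. So both densities with respect to $K$ lie in $[0,(2e^2\lambda)^t]$. Using $(\sqrt x-\sqrt y)^2\le(x-y)^2/x$ and $Q_0\ge\lambda K$, these lists contribute at most $(2e^2\lambda)^{2t}/\lambda$.

*All cells.* Squared Hellinger distance is subadditive over products, and it bounds the squared total variation distance. So (3) gives

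$$0.04\le k\Delta\le2k\eta+k(2e^2)^{2t}\lambda^{2t-1}.$$

Letting $\eta\to0$ yields $\lambda\ge c'k^{-1/(2t-1)}$ for an absolute constant $c'>0$. Since $2t-1=2d+3$, we obtain $m=\lambda tk/100\ge c\,d\,k^\gamma$. $\square$

**Summarizing discussion of this section.** Fix $\alpha\le1/100$. By Theorems 8 and 10, the largest sample complexity of testing $\mathcal H^{(k)}$, over all $\mathcal H$ of VC dimension $d$, is

$$\Theta\big(d\,k^{(2d+2)/(2d+3)}\big),$$

uniformly in $d$ and $k$. Linear classifiers attain it. At $k=1$, this shows that the linear dependence on $d$ in the upper bound of Lechner, Ben-David, and Urner (2026) cannot be improved in general. For fixed $d$ and growing $k$, cellwise linear classifiers have the exponents $4/5,\,6/7,\,8/9,\dots$, all strictly between the exponents $2/3$ and $1$ of their two bounds.

## 6 Discussion

Testing a representation does not require finding the classifier that makes it unfair. This is why the cost of testing can be shared among tasks, or among cells, that each have far too little data for learning. There is no conflict with the impossibility results for fair representations. Our certificate concerns the tasks that $\mathcal T$ produces, and it does not assert that a useful fair representation exists for them.

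**Which representations must be accepted.** The functions $g_{J,w}$ may detect differences between the groups that no member of $\mathcal H$ detects. So if $\mathcal H$ does not determine distributions, our tests may reject a representation that is fair for $\mathcal H$ but not completely fair. We do not know whether $d+2$ examples still suffice when all such representations must be accepted.

**Finer bounds.** Our lower bounds are worst-case over classes of a given VC dimension, and individual classes can be easier. We have not determined the exponent for each class, or the optimal dependence on $\alpha$ in Theorem 8. For audits with $d+2$ examples per task, the exponent of $1/\alpha$ in the worst-case number of tasks lies between $d+2$ and $4d+4$. Such audits are therefore practical only for small $d$, and the full trade-off between tasks and examples per task remains open.

## References

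Aliakbarpour, M.; Bairaktari, K.; Brown, G.; Smith, A.; Srebro, N.; and Ullman, J. 2024. Metalearning with Very Few Samples Per Task. In *COLT*.

Babai, L.; Nisan, N.; and Szegedy, M. 1992. Multiparty Protocols, Pseudorandom Generators for Logspace, and Time-Space Trade-offs. *Journal of Computer and System Sciences*, 45(2).

Batu, T.; Fortnow, L.; Rubinfeld, R.; Smith, W. D.; and White, P. 2013. Testing Closeness of Discrete Distributions. *Journal of the ACM*, 60(1).

Bun, M.; Desai, R.; and Ferreira Pinto Jr., R. 2026. Testing Distributions Against Bounded Distinguishers. arXiv:2607.15645.

Canonne, C. L.; Diakonikolas, I.; Kane, D. M.; and Stewart, A. 2018. Testing Conditional Independence of Discrete Distributions. In *STOC*.

Chan, S.-O.; Diakonikolas, I.; Valiant, G.; and Valiant, P. 2014. Optimal Algorithms for Testing Closeness of Discrete Distributions. In *SODA*.

Diakonikolas, I.; and Kane, D. M. 2016. A New Approach for Testing Properties of Discrete Distributions. In *FOCS*.

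Diakonikolas, I.; Kane, D. M.; and Liu, S. 2024. Testing Closeness of Multivariate Distributions via Ramsey Theory. In *STOC*. arXiv:2311.13154.

Diakonikolas, I.; Kane, D. M.; and Nikishkin, V. 2015. Optimal Algorithms and Lower Bounds for Testing Closeness of Structured Distributions. In *FOCS*.

Diakonikolas, I.; Kane, D. M.; and Nikishkin, V. 2017. Near-Optimal Closeness Testing of Discrete Histogram Distributions. In *ICALP*.

Floyd, S.; and Warmuth, M. 1995. Sample Compression, Learnability, and the Vapnik-Chervonenkis Dimension. *Machine Learning*, 21(3).

Gurvits, L. 1997. Linear Algebraic Proofs of VC-Dimension Based Inequalities. In *EuroCOLT*.

Jovanovic, N.; Balunovic, M.; Dimitrov, D. I.; and Vechev, M. T. 2023. FARE: Provably Fair Representation Learning with Practical Certificates. In *ICML*.

Kifer, D.; Ben-David, S.; and Gehrke, J. 2004. Detecting Change in Data Streams. In *VLDB*.

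Lechner, T.; and Ben-David, S. 2022. Inherent Limitations of Multi-Task Fair Representations. In *CoLLAs*.

Lechner, T.; Ben-David, S.; and Urner, R. 2026. On the Generalizability of Fair Representations.

Lehmann, E. L. 1951. Consistency and Unbiasedness of Certain Nonparametric Tests. *Annals of Mathematical Statistics*, 22(2).

Moran, S.; and Yehudayoff, A. 2016. Sample Compression Schemes for VC Classes. *Journal of the ACM*, 63(3).

Oneto, L.; Donini, M.; Pontil, M.; and Maurer, A. 2020. Learning Fair and Transferable Representations with Theoretical Guarantees. In *DSAA*.

Smolensky, R. 1997. Well-Known Bound for the VC-Dimension Made Easy. *Computational Complexity*, 6(4).

Wenocur, R. S.; and Dudley, R. M. 1981. Some Special Vapnik-Chervonenkis Classes. *Discrete Mathematics*, 33(3).

Zemel, R. S.; Wu, Y.; Swersky, K.; Pitassi, T.; and Dwork, C. 2013. Learning Fair Representations. In *ICML*.
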